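# Undecidability of Passive Stabilization for Arrays of Identical Active Multi-port Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lumped linear multi-port without unstable hidden modes can always be stabilized at its ports by a suitable active network. This paper considers the case in which the compensator must be passive, while any finite number of copies of the given device may be used. We prove that the existence of such a stable circuit is undecidable, already for reciprocal 24-ports with rational coefficients and unrestricted order. From a Turing machine we construct a device with two properties. If the machine halts, some number of copies is stabilized by ideal transformers. If it does not halt, no number of copies is stabilized by any passive linear time invariant network, lumped or distributed. When the number of ports is unrestricted, wires can replace the transformers, so the RC and RLC versions of the problem are undecidable too. Consequently no computable function bounds the number of copies needed, and it is undecidable whether a stable amplifier can be built from copies of a given device and passive elements. The proof starts from the theorem MIP\* = RE in the form due to Bowen, Chapman and Vidick. Its main analytic step is a Bode type estimate that is uniform in the number of copies and in the order of the compensator.

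## I. Introduction

An active device may be unstable, and the usual remedy is a compensating network connected at its ports. Bakshi, Sule and Baghini [1] described all stabilizing port compensators of a linear time invariant (LTI) multi-port, and proposed this description as the basis for a theory of stable active network synthesis. These compensators are in general active. They must themselves be built from passive elements and from the available active devices, which may need compensation in turn. A synthesis theory therefore has to settle first whether a given device can be used at all.

**Question.** *Given an active LTI multi-port, is there a stable circuit consisting of one or more copies of it and a passive LTI network?*

We show that no algorithm answers this question. The failure is not confined to marginal cases: it is impossible to distinguish devices that admit a well damped circuit from devices for which every such circuit has a rapidly growing mode.

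### A. Passive stabilization problem for network interconnection

For a single device the question is classical. Desoer and Kuh [3] studied the natural frequencies obtainable by passive embedding, and Smilen and Youla [4] gave conditions under which a tunnel diode has a stabilizing passive termination. In scattering variables the problem asks for a stable stabilizing controller of norm at most one. Hara and coauthors study this form under the name of robust instability radius, with exact answers for special classes and bounds for networks of identical agents [5], [6]. The parametrization in [1] and its $H_\infty$ extension [2] do not impose passivity.

Several hardness results for stabilization are known. Simultaneous stabilizability of three plants has no rational criterion [7], static output feedback stabilization is NP-hard [8], [9], [10], and stability of switched systems is undecidable [11]. Here everything is time invariant, and the compensator may have any order.

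Our source of undecidability is the theorem MIP\* = RE [12], [13]. It implies that one cannot decide whether a system of constraints has a solution in matrices of some size, even if all unsolvable instances are far from solvable. We convert such a system into a device for which the size of the matrices becomes the number of copies, and the matrices become transformer ratios. The main difficulty is the converse. A stabilizing network may have arbitrarily many states and an arbitrarily small stability margin, and an approximate matrix solution must still be recovered from it.

Some ideas are borrowed. The device is the central solution of a boundary interpolation problem with an indefinite Pick matrix [14]. The inertia count is a network version of the inertia bound for quantum independent sets [15], applied to the conflict graph of a game [16]. Stabilizing marginally and then perturbing appears in [5], and separating constraints in frequency appears in [10]. Natarajan and Zhang [17] proved that games with a constant number of questions remain undecidable. Our reduction to twelve variables is an elementary statement of that kind, using introspection [18] and the magic square [19].

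### B. Background on scattering description and notation

With port voltages $v$ and currents $i$, the incident and reflected waves are $u=v+i$ and $y=v-i$. Thus $|u|^2-|y|^2$ is four times the absorbed power. A *device* is a system
$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$
whose matrices have rational entries. It is *reciprocal* if $S(s)=C(sI-A)^{-1}B$ is symmetric. As in [1], [2], connections are assumed to respect the port conditions.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices made of $N\times N$ blocks, put $\tau(X)=N^{-1}\operatorname{tr}X$ and $\|X\|_2=N^{-1/2}\|X\|_F$. Then $\|XYZ\|_2\le\|X\|\,\|Y\|_2\,\|Z\|$. A *resolution of the identity* is a family of orthogonal projections, possibly zero, with sum $I$. We use the bounded real lemma [20], the Poisson–Jensen formula and Tarski's decision procedure for the real numbers.

Section II defines the problem and Section III treats constraint systems. Section IV constructs the device and relates its compensators to matrix solutions. Section V proves undecidability. Section VI gives an example, and Section VII concludes.

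## II. Stability and stabilization in arrays of multi-port networks

An *array of size $N$* consists of $N$ copies of (1). Its matrices are $A\otimes I_N$, $B\otimes I_N$ and $C\otimes I_N$. We omit the factor $I_N$ from now on.

A compensator imposes $u=K(s)y$ on all ports of the array. For $r\ge0$, call it *$r$-passive* if $K$ is analytic in $\operatorname{Re}s>r$, is real for real $s$, and satisfies $\|K(s)\|\le1$ there. The passive networks, lumped or distributed, are the $0$-passive ones. For $r>0$ the class also contains active networks of limited speed, such as a transistor model with admittance $G_0+sC_0$, $C_0\succ0$, when $r$ is large enough. A well posed interconnection of $r$-passive parts is $r$-passive.

The zeros of
$$\det\big(sI-A-BK(s)C\big) \tag{2}$$
in $\operatorname{Re}s>r$ are natural frequencies of the circuit. A compensator is *lumped* if it is given by
$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy .$$
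The natural frequencies are then the eigenvalues of the closed loop state matrix, whose characteristic polynomial is $\det(sI-A_c)$ times (2). The compensator *stabilizes* the array if this matrix is Hurwitz. This property survives small changes of the device, as is required in [1].

**Problem 1 (Array stabilization).** *Fix a class $\mathcal C$ of lumped compensators. Given a device, decide whether for some $N\ge1$ its array of size $N$ is stabilized by a member of $\mathcal C$.*

We need two simple kinds of compensator. Suppose the device has $2m$ ports, named $\mu'$ and $\mu''$ for $1\le\mu\le m$. Let $v_{\mu'}\in\mathbb R^N$ collect the voltages at port $\mu'$ of the $N$ copies, and similarly for the other port quantities.

1. ***Transformer connection.*** For real symmetric $N\times N$ matrices $T_\mu$, impose
$$v_{\mu'}=T_\mu v_{\mu''},\qquad i_{\mu''}=-T_\mu i_{\mu'} . \tag{3}$$
These equations define a space of dimension $2mN$ on which $|u|=|y|$. Hence they read $u=Ky$ with $K$ constant and orthogonal.

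2. ***Wiring.*** This is the case in which every $T_\mu$ is a signed permutation matrix. Each port $\mu'$ is then joined to one port $\mu''$ by a pair of wires, straight or crossed.

## III. Constraint systems with matrix solutions

A *constraint system* $\mathcal S$ has variables $\mu=1,\dots,m$, each with a finite set of values coded by integers, and constraints $c=1,\dots,q$. Constraint $c$ has a nonempty set $V_c$ of variables, its *scope*, and a nonempty set $R_c$ of allowed assignments to them. Every variable lies in some scope. A *label* is a pair $k=(c,a)$ with $a\in R_c$. Two labels *conflict* if they assign different values to a common variable.

A *$\delta$-solution of dimension $N$* consists of resolutions of the identity $\{E_{c,a}\}_{a\in R_c}$ on $\mathbb C^N$, one for each $c$, such that $\|E_kE_l\|_2\le\delta$ whenever $k$ and $l$ conflict. A *solution* is a $0$-solution. It is *real* if its projections are real.

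In a solution, the projection $E^c_{\mu,\alpha}=\sum_{a_\mu=\alpha}E_{c,a}$ is the same for all $c$ with $\mu\in V_c$, because $E^c_{\mu,\alpha}=E^c_{\mu,\alpha}E^{c'}_{\mu,\alpha}=E^{c'}_{\mu,\alpha}$. Call it $E_{\mu,\alpha}$ and put $T_\mu=\sum_\alpha\alpha E_{\mu,\alpha}$. Then
$$T_\mu E_{c,a}=a_\mu E_{c,a}\qquad(\mu\in V_c). \tag{4}$$
Thus a solution amounts to Hermitian matrices $T_\mu$ that commute within each scope and have only allowed joint eigenvalues.

Throughout the paper, the constant implied by $O(\cdot)$ depends only on $\mathcal S$, and an upper bound for it can be computed from $\mathcal S$. It never depends on $N$ or on the compensator.

### A. Undecidability of matrix solvability

We use the following theorem. Part (a) is weaker than what its authors prove.

**Theorem A** (Bowen, Chapman and Vidick [13, Theorems 1.1 and 2.31]). *From a Turing machine one can compute a finite graph with a probability distribution on its edges, a finite set of $\pm1$ variables for each vertex, and for each edge $xy$ a set of accepted pairs $(a,b)$ of assignments at $x$ and $y$, such that:*

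*(a) If the machine halts, the variables can be represented by symmetric signed permutation matrices so that, for each edge, the matrices at its ends all commute and their joint eigenvalues are accepted.*

*(b) If it does not halt, then for every $N$ and all resolutions of the identity $\{E^x_a\}$ on $\mathbb C^N$, the mean over edges of $\sum_{(a,b)\text{ accepted}}\tau(E^x_aE^y_b)$ is at most $1/2$.*

**Lemma 1.** *From a Turing machine one can compute a rational $\delta>0$ and a constraint system with all $|R_c|\ge2$ such that the following holds. If the machine halts, there is a solution in which every $T_\mu$ is a signed permutation matrix. Otherwise there is no $\delta$-solution of any dimension.*

*Proof.* Take one constraint for each vertex, allowing all assignments, and one for each edge, allowing the accepted assignments. If some edge accepts none, the machine does not halt, and we use instead two constraints that force one variable to be $1$ and $-1$.

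The halting case is (a). For the other case, take a $\delta$-solution and a rejected pair $(a,b)$ on an edge $e=xy$. Each label of $e$ conflicts with $(x,a)$ or with $(y,b)$. Inserting the resolution belonging to $e$ gives $\|E_{x,a}E_{y,b}\|_2\le|R_e|\delta$. Since $\tau(E_{x,a}E_{y,b})=\|E_{x,a}E_{y,b}\|_2^2$, the mean in (b) is at least $1-O(\delta^2)$. Choose $\delta$ so that this exceeds $1/2$.

Finally, add one unrestricted $\pm1$ variable to all scopes, so that $|R_c|\ge2$, and divide $\delta$ by four. In the halting case the new variable is represented by $I$. In the other case, summing over its values reduces the claim to the original system. ∎

The next lemma is a rounding statement of a standard type (compare [21]).

**Lemma 2.** *Let $\delta\le1$. Let $\Theta_k$ be Hermitian $N\times N$ matrices of norm $O(1)$, indexed by the labels, such that*
$$\|\Theta_k^2-\Theta_k\|_2=O(\delta),\qquad \sum_k\tau(\Theta_k)\ge q-O(\delta),$$
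*and $\|\Theta_k\Theta_l\|_2=O(\delta)$ for conflicting $k,l$. Then $\mathcal S$ has an $O(\sqrt\delta)$-solution of dimension $N$.*

*Proof.* Let $k_1,\dots,k_d$ be the labels of one constraint. They conflict pairwise, so $\Xi=\sum_t t\,\Theta_{k_t}$ satisfies $\|(\Xi-tI)\Theta_{k_t}\|_2=O(\delta)$. Assign each eigenvalue of $\Xi$ to a nearest point of $\{1,\dots,d\}$, and let $E_{k_t}$ be the spectral projection for the eigenvalues assigned to $t$. All other eigenvalues are at least $1/2$ away from $t$. Hence $\|(I-E_k)\Theta_k\|_2=O(\delta)$ for every label, and
$$\|E_k-\Theta_k\|_2^2=\tau(E_k)-2\tau(E_k\Theta_k)+\tau(\Theta_k^2)\le\tau(E_k)-\tau(\Theta_k)+O(\delta).$$
Sum over all labels and use $\sum_k\tau(E_k)=q$. This gives $\|E_k-\Theta_k\|_2=O(\sqrt\delta)$, and the claim follows. ∎

### B. Reduction to twelve variables

Each variable will cost two ports, so we now bound the number of variables.

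**Lemma 3.** *From $\mathcal S$ one can compute a system $\mathcal S'$ with twelve variables and at least two allowed assignments per constraint such that:*

*(i) if $\mathcal S$ has a real solution, so does $\mathcal S'$;*

*(ii) a $\delta$-solution of $\mathcal S'$ yields an $O(\sqrt\delta)$-solution of $\mathcal S$ of the same dimension.*

*Proof.* Let $\mathbb F$ be a finite field of characteristic two with at least $\max(m,q)$ elements, and let $\zeta$ generate its multiplicative group. Put $\psi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Note that $\psi(t^2)=\psi(t)$. Choose surjections $z\mapsto c(z)$ and $z\mapsto\mu(z)$ from $\mathbb F$ onto the constraints and the variables of $\mathcal S$. Call $(z_1,z_2)$ *incident* if $\mu(z_2)\in V_{c(z_1)}$.

Three variables of $\mathcal S'$ have composite values:

- $\mathsf A=(z_1,a)$, with $a\in R_{c(z_1)}$;
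- $\mathsf B=(z_2,\alpha)$, with $\alpha$ a value of $\mu(z_2)$;
- $\mathsf D=(z_1,z_2,\gamma)$, with $\gamma$ a value of $\mu(z_2)$ or a blank.

The other nine, $f_1,f_2,g_1,g_2,h_1,h_2,\ell_1,\ell_2,p$, take values in $\mathbb F$. The constraints are as follows.

| No. | Scope | Condition |
|---|---|---|
| 1 | $\mathsf A,\mathsf D$ | same $z_1$; $\gamma=a_{\mu(z_2)}$ if incident |
| 2 | $\mathsf B,\mathsf D$ | same $z_2$; $\gamma=\alpha$ if incident |
| 3 | $\mathsf D,g_1,\ell_1$ | $g_1=z_1+z_2,\ \ell_1=\zeta z_1+z_2$ |
| 4 | $f_1,f_2,g_2,\ell_2$ | $g_2=f_1+f_2,\ \ell_2=f_1+\zeta f_2$ |
| 5 | $\mathsf A,f_2,h_1$ | $h_1=z_1+f_2$ |
| 6 | $\mathsf B,f_1,h_2$ | $h_2=z_2+f_1$ |
| 7 | $g_1,g_2,p$ | $p=g_1+g_2$ |
| 8 | $h_1,h_2,p$ | $p=h_1+h_2+1$ |
| 9 | $\ell_1,\ell_2$ | none |

For an $\mathbb F$-valued quantity $g$ with projections $E_{g,\alpha}$, put $\hat g(t)=\sum_\alpha\psi(t\alpha)E_{g,\alpha}$. This is a unitary representation of $(\mathbb F,+)$, and every such representation arises in this way. Sums of commuting quantities correspond to products of representations. For $\iota=1,2$ write $Z_\iota=\hat z_\iota$ and $X_\iota=\hat f_\iota$. Constraints 3–6 give
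$$\hat g_1=Z_1Z_2,\quad \hat g_2=X_1X_2,\quad \hat h_1=Z_1X_2,\quad \hat h_2=Z_2X_1,$$
$$\hat\ell_1(t)=Z_1(\zeta t)Z_2(t),\qquad \hat\ell_2(t)=X_1(t)X_2(\zeta t). \tag{5}$$

*(i)* Work on $\mathbb R^{\mathbb F}\otimes\mathbb R^{\mathbb F}\otimes\mathbb R^N$. Let $z_\iota$ be the coordinate index of factor $\iota$, and let $X_\iota(t)$ shift it by $t$. Then
$$Z_\iota(t)X_\iota(t')=\psi(tt')X_\iota(t')Z_\iota(t). \tag{6}$$
On the block $(z_1,z_2)$, define $\mathsf A$ by the projections $E_{c(z_1),a}$ and $\mathsf B$ by $E_{\mu(z_2),\alpha}$. Define $\mathsf D$ by $E_{\mu(z_2),\gamma}$ on incident blocks and by the blank elsewhere. Define the remaining variables by (5) and $\hat p=\hat g_1\hat g_2$. Constraints 1–6 hold by construction. By (6), the two members of each of the pairs $(g_1,g_2)$, $(h_1,h_2)$, $(\ell_1,\ell_2)$ commute, and $\hat h_1(t)\hat h_2(t)=\psi(t^2)\hat p(t)$. This gives constraints 7–9.

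*(ii)* Suppose first that $\delta=0$. By constraints 3–6, the matrices $Z_1,X_1$ commute with $Z_2,X_2$. Put $\beta_\iota(t,t')=(Z_\iota(t)X_\iota(t'))^2$. Commutation within the scopes of constraints 7 and 9 gives
$$\beta_1(t,t')\beta_2(t,t')=I,\qquad \beta_1(\zeta t,t')\beta_2(t,\zeta t')=I .$$
Hence $\beta_1(\zeta t,t')=\beta_1(t,\zeta t')$, so both $\beta_\iota(t,t')$ depend only on $tt'$. Equating the expressions for $\hat p(t)$ from constraints 7 and 8 gives $\beta_2(t,t)=\psi(t)I=\psi(t^2)I$. Every element of $\mathbb F$ is a square, so (6) holds. In particular, conjugation by $X_\iota(t)$ shifts the projections of $z_\iota$ by $t$.

For each $c$ and $\mu$, fix $z$ and $z'$ with $c(z)=c$ and $\mu(z')=\mu$. Let $\mathsf A_{z,a}$ and $\mathsf B_{z',\alpha}$ denote the projections of $\mathsf A$ and $\mathsf B$, and set
$$\Theta_{c,a}=\sum_tX_1(t)\mathsf A_{z,a}X_1(t),\qquad \Theta'_{\mu,\alpha}=\sum_tX_2(t)\mathsf B_{z',\alpha}X_2(t).$$
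The terms of each sum lie under different projections of $z_1$, respectively $z_2$. So both families are resolutions of the identity. By construction and by constraints 5 and 6, they commute with $X_1$ and $X_2$.

Let $\mu\in V_c$ and $\alpha\ne a_\mu$. By constraint 1, $\Theta_{c,a}$ commutes with the projections of $z_2$. Hence multiplying $\Theta_{c,a}\Theta'_{\mu,\alpha}$ on the left by the projection for $(z_1,z_2)=(z,z')$ gives $\mathsf A_{z,a}\mathsf B_{z',\alpha}$. This product vanishes, because no value of $\mathsf D$ is compatible with both factors. Conjugating by all $X_1(t)X_2(t')$ and summing yields $\Theta_{c,a}\Theta'_{\mu,\alpha}=0$. Inserting $I=\sum_\alpha\Theta'_{\mu,\alpha}$ now shows that $\Theta_k\Theta_l=0$ whenever $k$ and $l$ conflict at $\mu$.

For $0<\delta\le1$, define the projections of each variable from one fixed constraint containing it. The argument above is a finite chain of polynomial identities, obtained from the resolution identities and the relations $E_kE_l=0$. Each use of the latter now causes an error $O(\delta)$ in $\|\cdot\|_2$, since all factors have norm $O(1)$. The matrices $\Theta_k$ are Hermitian with norm at most $|\mathbb F|$, so Lemma 2 applies. For $\delta>1$ there is nothing to prove. ∎

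## IV. The multi-port network of a constraint system

Let $\mathcal S$ have $n$ labels, all $|R_c|\ge2$, and values bounded in modulus by an integer $b\ge1$. Put $\varphi_\mu=(2b+1)^\mu$ and $\bar\theta=b\sum_\mu\varphi_\mu^2$. To the label $k=(c,a)$ assign
$$\theta_k=\sum_{\mu\in V_c}\varphi_\mu^2a_\mu,\qquad \omega_k=2\big((4n+2)\bar\theta\,c+\theta_k\big).$$
Define $2m\times n$ matrices $F$ and $H$ as follows. In column $k$, the rows $(\mu',\mu'')$ with $\mu\in V_c$ contain $\varphi_\mu(a_\mu,1)$ in $F$ and $\varphi_\mu(1,-a_\mu)$ in $H$. All other entries are zero. For $l=(c',a')$ this gives
$$(F^TH)_{kl}=\sum_{\mu\in V_c\cap V_{c'}}\varphi_\mu^2(a_\mu-a'_\mu).$$
The last nonzero term of this sum outweighs the others together. So the entry is nonzero exactly when $k$ and $l$ conflict. For the same reason, and since $|\theta_k|\le\bar\theta$, the $\omega_k$ are distinct positive even integers.

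Define a symmetric matrix $P$ by
$$P_{kk}=0,\qquad P_{kl}=\frac{2(F^TH)_{kl}}{\omega_l-\omega_k}\quad(k\ne l).$$
For distinct labels of the same constraint, $P_{kl}=-1$. The diagonal block of $c$ therefore has one eigenvalue $1-|R_c|\le-1$, and its other eigenvalues equal $1$. For labels of different constraints, $|P_{kl}|\le4\bar\theta/(8n\bar\theta)$, so these entries form a matrix of norm at most $1/2$. Hence **$P$ has exactly $q$ negative eigenvalues**, and all its eigenvalues have modulus at least $1/2$.

With $\Omega=\operatorname{diag}(\omega_k)$, put
$$\mathbf P=\begin{bmatrix}P&0\\0&P\end{bmatrix},\quad J=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\quad U=[\,F\ \ H\,],\quad Y=[\,F\ \ {-H}\,],\quad G=\mathbf P^{-1}U^T.$$
Since $P\Omega-\Omega P=2F^TH$, we have
$$\mathbf PJ+J^T\mathbf P=U^TU-Y^TY. \tag{7}$$
For $\varepsilon\ge0$, the $2m$-port $S_\varepsilon$ is
$$\dot x=(J-\varepsilon I)x+Gw,\qquad w=u-Ux,\qquad y=Yx. \tag{8}$$
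Its scattering matrix is $S_\varepsilon(s)=S_0(s+\varepsilon)$.

**Lemma 4.** *The network $S_\varepsilon$ is reciprocal, and any hidden mode of (8) has real part $-\varepsilon$. For $\varepsilon=0$,*
$$\frac d{dt}\,x^T\mathbf Px=|u|^2-|y|^2-|w|^2. \tag{9}$$

*Proof.* It suffices to take $\varepsilon=0$. By (7) the derivative equals $|Ux|^2-|y|^2+2(Ux)^Tw$, which is (9).

Put $\Sigma=\operatorname{diag}(I,-I)$, so that $Y=U\Sigma$. Put also
$$\Delta(s)=s\mathbf P-\mathbf PJ+U^TU=s\mathbf P+J^T\mathbf P+Y^TY.$$
The two expressions show that $\Delta^T=\Sigma\Delta\Sigma$. Hence $S_0=U\Sigma\Delta^{-1}U^T$ is symmetric.

An uncontrollable eigenvalue of $J-GU$ is an eigenvalue of $J$. An unobservable eigenvalue $\lambda$ has $\Delta(\lambda)x=0$ and $Yx=0$ for some $x\ne0$, so $(\lambda I+J^T)\mathbf Px=0$. In both cases the eigenvalue is imaginary. ∎

### A. Structure of the stabilizing compensator

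**Theorem 1.** *Let $\mathcal S$ have a real solution of dimension $N$, with matrices $T_\mu$. Then the connection (3) places all natural frequencies of $N$ copies of $S_\varepsilon$ in $\operatorname{Re}s\le-\varepsilon$.*

*Proof.* The connection $u=Ky$ is constant, so it suffices to treat $\varepsilon=0$. Write the state as $x=(x^1,x^2)$, with components $x^1_k,x^2_k\in\mathbb R^N$. Let $L$ be the space of states with $x^1_k,x^2_k\in\operatorname{range}E_k$ for every $k$. It is invariant under $J$ and has dimension $2qN$. The form $x^T\mathbf Px$ vanishes on $L$, because $P_{kl}E_kE_l=0$ for all $k,l$.

For $x\in L$, equation (4) shows that $v=Fx^1$ and $i=Hx^2$ satisfy (3). That is, $Ux=KYx$. So $W=KY-U$ vanishes on $L$.

Replace $\mathbf P$ temporarily by $\mathbf P_\eta=\mathbf P-\eta I$, where $0<\eta<1/2$. This preserves both (7) and the inertia. By (9), the closed loop matrix $M=J+\mathbf P_\eta^{-1}U^TW$ satisfies
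$$\mathbf P_\eta M+M^T\mathbf P_\eta=-W^TW. \tag{10}$$
The form $\mathbf P_\eta$ is negative definite on $L$, and its negative index is $2qN=\dim L$. It is therefore positive definite on the $\mathbf P_\eta$-orthogonal complement $L'$ of $L$.

On $L$ we have $M=J$, whose spectrum is imaginary. Equation (10), together with $ML\subset L$ and $WL=0$, shows that $L'$ is invariant. On $L'$, (10) is a Lyapunov inequality with a positive definite form. So all eigenvalues of $M$ lie in $\operatorname{Re}s\le0$. Let $\eta\to0$. ∎

### B. Stabilization by an arbitrary passive network

Suppose now that a lumped passive compensator stabilizes $N$ copies of $S_\varepsilon$, where $\varepsilon>0$. By the bounded real lemma it has a minimal realization with $\frac d{dt}|\xi|^2\le|y|^2-|u|^2$. Replace its matrices by $A_c-\alpha I$, $(1-\alpha)B_c$, $(1-\alpha)C_c$ and $(1-\alpha)^2D_c$. For small $\alpha>0$ the circuit stays stable, and
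$$\tfrac d{dt}|\xi|^2\le|y|^2-|u|^2-\alpha\big(|\xi|^2+|y|^2\big). \tag{11}$$
No estimate below depends on $\alpha$.

Let $M_\varepsilon$ be the closed loop matrix, acting on $z=(x,\xi)$. We compare it with the matrix $M$ obtained by connecting the same compensator to $N$ copies of $S_0$. Write $w=Wz$, and put
$$Q=\operatorname{diag}(\mathbf P,I),\qquad \mathcal D=-(QM+M^TQ).$$
Adding (9) and (11) gives
$$z^*\mathcal Dz\ge|Wz|^2+\alpha\big(|\xi|^2+|Yx|^2\big). \tag{12}$$
For $s=\sigma+j\omega$, let $d=d(s)$ be the distance from $s$ to the points $\pm j\omega_k$. Put $\kappa=\max(1,4\|G\|^2\|P\|)$ and
$$\mathcal R=\{s:\ \sigma\ge0,\ d>0,\ d^2\ge2\kappa\sigma\}.$$

**Lemma 5.** *The matrix $M$ has no imaginary eigenvalues and exactly $2qN$ eigenvalues in $\operatorname{Re}s>0$. These have modulus $O(1)$, and $Q$ is negative definite on their spectral subspace. No eigenvalue lies in $\mathcal R$, and there the $(x,x)$ block $\Phi(s)$ of $(sI-M)^{-1}$ satisfies*
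$$\|\Phi(s)\|\le1+3\kappa/d^2 .$$

*Proof.* Suppose an eigenvector $z$ of $M$ satisfies $z^*\mathcal Dz=0$. By (12), $\xi=0$, $w=0$ and $Yx=0$. Then $x$ is an eigenvector of $J$, so $x=(e_k,\pm je_k)\otimes x_0$ with $x_0\ne0$. But $Yx=(Fe_k\mp jHe_k)\otimes x_0\ne0$, a contradiction. Thus $(\mathcal D,M)$ is observable. An eigenvector with eigenvalue $\lambda$ satisfies $z^*\mathcal Dz=-2(\operatorname{Re}\lambda)\,z^*Qz$, so no eigenvalue is imaginary.

Integrate $\frac d{dt}z^TQz=-z^T\mathcal Dz$ backward on the unstable subspace and forward on the stable subspace. This shows that $Q$ is negative definite on the first and positive definite on the second. The unstable dimension therefore equals the negative index $2qN$ of $Q$.

Now let $(sI-M)z=(h,0)$ with $\sigma\ge0$. From (12),
$$|w|^2+2\sigma|\xi|^2\le2\operatorname{Re}(x^*\mathbf Ph)-2\sigma x^*\mathbf Px\le2\|P\|\big(|x||h|+\sigma|x|^2\big).$$
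Also $(sI-J)x=Gw+h$, and $J$ is normal. Hence
$$d^2|x|^2\le\kappa\big(|x||h|+\sigma|x|^2\big)+2|h|^2 .$$
For $s\in\mathcal R$ this implies $|x|\le(2\kappa/d^2+2/d)|h|\le(1+3\kappa/d^2)|h|$. If $h=0$ and $\sigma>0$, we obtain $x=0$ and then $\xi=0$. So $\mathcal R$ contains no eigenvalue.

Finally, an unstable eigenvalue lies outside $\mathcal R$ and so satisfies $d^2<2\kappa\sigma\le2\kappa d$. It is therefore within $2\kappa$ of some $\pm j\omega_k$. ∎

The matrix $M$ is within $\varepsilon$ of the Hurwitz matrix $M_\varepsilon$. This alone does not control its eigenvalues, since it can be large and far from normal. The next lemma obtains the control from passivity, by integrating the logarithm of a return difference in the manner of Bode [22].

**Lemma 6.** *The unstable eigenvalues $\lambda$ of $M$ satisfy $N^{-1}\sum\operatorname{Re}\lambda=O(\varepsilon^{1/6})$.*

*Proof.* Put $\rho=\varepsilon^{1/6}$. The left side is $O(1)$ by Lemma 5, so we may assume that $\rho\le1/2$ and $\varepsilon(1+3\kappa/\rho^2)\le1/2$. Define
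$$\chi(s)=\frac{\det(sI-M)}{\det(sI-M_\varepsilon)}=\frac1{\det(I+\varepsilon\Phi(s))},\qquad f=N^{-1}\log|\chi| .$$
The matrix $\Phi$ has size $2nN$. With $\gamma=\varepsilon(1+3\kappa/d^2)$, Lemma 5 gives, on $\mathcal R$,
$$f\ge-2n\log(1+\gamma),\qquad\text{and}\qquad f\le4n\gamma\ \text{ if }\gamma\le\tfrac12 . \tag{13}$$

The rational function $\chi$ has no poles in the closed right half plane and tends to $1$ at infinity. Its zeros there are the eigenvalues $\lambda$. The Poisson–Jensen formula gives
$$f(s)=\int_{\mathbb R}p(s,t)f(jt)\,dt-N^{-1}\sum_\lambda g(s,\lambda), \tag{14}$$
where
$$p(s,t)=\frac{\sigma}{\pi(\sigma^2+(\omega-t)^2)},\qquad g(s,\lambda)=\log\left|\frac{s+\bar\lambda}{s-\lambda}\right|\ge0 .$$
Let $f^+$ and $f^-$ be the positive and negative parts of $t\mapsto f(jt)$.

*Step 1: the negative part.* By (13), $f^-\le2n\varepsilon+2n\log(1+3\kappa\varepsilon/d^2)$ almost everywhere. We have $\int p\,dt=1$, $p\le1/(\pi\sigma)$ and $\int_{\mathbb R}\log(1+a^2/t^2)\,dt=2\pi|a|$. Therefore
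$$\int p(s,t)f^-(t)\,dt=O\big(\varepsilon+\sqrt\varepsilon/\sigma\big). \tag{15}$$

*Step 2: the positive part.* Where $d(jt)\ge\rho$, (13) gives $f^+=O(\varepsilon/\rho^2)=O(\rho)$. It remains to treat the intervals $|t-\nu|\le\rho$, where $\nu=\pm\omega_k$. Put $\sigma_0=\rho^2/(2\kappa)$ and consider the segment
$$I_\nu=\{\sigma_0+j\omega:\ \rho\le\omega-\nu\le2\rho\}.$$
The points $\pm j\omega_k$ are at least $2$ apart, so $d\ge\rho$ on $I_\nu$ and $I_\nu\subset\mathcal R$. For $s\in I_\nu$ and $|t-\nu|\le\rho$ we have $p(s,t)\ge\sigma_0/(10\pi\rho^2)=1/(20\pi\kappa)$. So (14) gives
$$\frac1{20\pi\kappa}\int_{\nu-\rho}^{\nu+\rho}f^+dt\le f(s)+\int p(s,t)f^-(t)\,dt+N^{-1}\sum_\lambda g(s,\lambda).$$
The first two terms on the right are $O(\rho)$, by (13) and (15). Average the inequality over $s\in I_\nu$. Since
$$\int_{\mathbb R}g(\sigma_0+j\omega,\lambda)\,d\omega=2\pi\min(\sigma_0,\operatorname{Re}\lambda)$$
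and there are only $2qN$ eigenvalues $\lambda$, the last term has average at most $4\pi q\sigma_0/\rho=O(\rho)$. Thus $\int_{\nu-\rho}^{\nu+\rho}f^+dt=O(\rho)$.

*Step 3: the eigenvalues.* Apply (14) at the real point $s=2\kappa\in\mathcal R$. By (13) and Step 2,
$$N^{-1}\sum_\lambda g(2\kappa,\lambda)\le\int p(2\kappa,t)f^+(t)\,dt-f(2\kappa)=O(\rho).$$
On the other hand,
$$g(s,\lambda)=-\tfrac12\log\Big(1-\frac{4\sigma\operatorname{Re}\lambda}{|s+\bar\lambda|^2}\Big)\ge\frac{2\sigma\operatorname{Re}\lambda}{|s+\bar\lambda|^2}.$$
Since $|\lambda|=O(1)$, the lemma follows. ∎

We can now prove the converse of Theorem 1.

**Theorem 2.** *Let $\varepsilon>0$. Suppose that an $\varepsilon$-passive compensator, lumped or distributed, is connected to $N$ copies of $S_\varepsilon$, and that (2) has no zero in $\operatorname{Re}s>\varepsilon$. Then $\mathcal S$ has an $O(\varepsilon^{1/48})$-solution of dimension $N$.*

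*Proof.* We may assume $\varepsilon\le1/3$, since any resolutions of the identity form a $1$-solution.

*Reduction to a lumped passive compensator.* Map $\operatorname{Re}s>\varepsilon$ onto the unit disc by a real Möbius transformation, and take the Fejér means of the Taylor series of $K$. These are real rational $\varepsilon$-passive functions converging locally uniformly to $K$. For all of them, the zeros of (2) in $\operatorname{Re}s>\varepsilon$ satisfy $|s|\le\|A\|+\|B\|\|C\|$. By uniform convergence on compact sets, one of them, say $\tilde K$, gives no zero in $\operatorname{Re}s\ge2\varepsilon$. Then $\tilde K(s+2\varepsilon)$ is lumped and passive, and it stabilizes $N$ copies of $S_{3\varepsilon}$. Renaming $3\varepsilon$ as $\varepsilon$, we are in the setting of Lemmas 5 and 6.

*An almost invariant subspace of $J$.* Put $\delta=\varepsilon^{1/12}$. Let the columns of a real matrix $Z$ form a basis of the unstable subspace, so that $MZ=Z\Lambda$. Let $X$ consist of the $x$ rows of $Z$. Since $Z^TQZ\prec0$, we have $X^T\mathbf PX\prec0$. So $X$ is injective, and we can choose the basis with $X^TX=I$. The matrix $\Gamma=-Z^TQZ$ then satisfies
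$$0\prec\Gamma\preceq\|P\|I,\qquad \Gamma\Lambda+\Lambda^T\Gamma\succeq(WZ)^TWZ .$$
Multiply the second inequality by $\Gamma^{-1/2}$ on both sides and take traces. This gives $\|WZ\|_F^2\le2\|P\|\operatorname{tr}\Lambda$, which is $O(\delta^2)N$ by Lemma 6.

Let $\Pi=XX^T$. This is a real orthogonal projection of rank $2qN$, and $\Pi\mathbf P\Pi\preceq0$. From $JX+GWZ=X\Lambda$ we obtain
$$(I-\Pi)J\Pi=-(I-\Pi)GWZX^T.$$
As $J$ is skew symmetric, it follows that $\|J\Pi-\Pi J\|_2=O(\delta)$.

*The approximate solution.* Pass to the orthonormal basis $(e_k,\pm je_k)/\sqrt2$. The matrix $\mathbf P$ is unchanged, and $J$ becomes diagonal with $2n$ entries that are at least $2$ apart. Let $\Pi_0$ consist of the $2n$ diagonal $N\times N$ blocks of $\Pi$. The commutator bound gives
$$\|\Pi-\Pi_0\|_2=O(\delta).$$
Denote the block at $j\omega_k$ by $\Theta_k$. Since $\Pi$ was real, the block at $-j\omega_k$ is its complex conjugate. Therefore
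$$0\preceq\Theta_k\preceq I,\qquad \sum_k\tau(\Theta_k)=q,\qquad \|\Theta_k^2-\Theta_k\|_2=O(\delta).$$
Because $P$ has zero diagonal, $|\tau(\Pi\mathbf P\Pi)|=|\tau((\Pi-\Pi_0)\mathbf P)|=O(\delta)$. The matrix $\Pi\mathbf P\Pi$ is semidefinite, so
$$\|\Pi\mathbf P\Pi\|_2^2\le\|P\|\,|\tau(\Pi\mathbf P\Pi)|=O(\delta).$$
Hence $\|\Pi_0\mathbf P\Pi_0\|_2=O(\sqrt\delta)$. The $(k,l)$ block of this matrix is $P_{kl}\Theta_k\Theta_l$, and $P_{kl}\ne0$ when $k$ and $l$ conflict. Lemma 2, applied with $\sqrt\delta$, gives an $O(\delta^{1/4})$-solution. ∎

## V. Undecidability of multi-port passive stabilization

**Theorem 3.** *From a Turing machine and a positive integer $r$ one can compute a reciprocal 24-port device, with a pole in the open right half plane and no unstable hidden modes, such that:*

*(i) If the machine halts, then for some $N$ a transformer connection places all natural frequencies of the array of size $N$ in $\operatorname{Re}s\le-r$.*

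*(ii) If it does not halt, then for every $N\ge1$ and every $r$-passive compensator, lumped or distributed, the circuit has a natural frequency with $\operatorname{Re}s>r$.*

*If the number of ports is left unrestricted, the same holds with a wiring in (i).*

*Proof.* Take $\mathcal S$ and $\delta$ from Lemma 1, and form $\mathcal S'$ by Lemma 3. The network $S_\varepsilon$ of $\mathcal S'$ has 24 ports. By Theorem 2 and Lemma 3(ii), any compensator as in Theorem 2 yields an $O(\varepsilon^{1/96})$-solution of $\mathcal S$ of dimension $N$. The implied constant is computable, so we can choose a rational $\varepsilon>0$ for which this is a $\delta$-solution.

The inertia argument of Lemma 5, applied with $u=0$, shows that $S_0$ has poles in the open right half plane. Halve $\varepsilon$ until $S_\varepsilon$ has such a pole too.

If the machine halts, $\mathcal S'$ has a real solution, and Theorem 1 places all natural frequencies in $\operatorname{Re}s\le-\varepsilon$. If it does not halt, $\mathcal S$ has no $\delta$-solution. Every $\varepsilon$-passive compensator then leaves a natural frequency in $\operatorname{Re}s>\varepsilon$. The rescaled device $S_\varepsilon(\varepsilon s/r)$ satisfies (i) and (ii), and Lemma 4 gives the remaining properties.

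For the last assertion, use $\mathcal S$ in place of $\mathcal S'$. In the halting case its matrices $T_\mu$ are signed permutations. ∎

**Corollary 1.** *Let $\mathcal C$ be a class of lumped compensators that are all $r$-passive for one fixed $r$.*

*(a) If $\mathcal C$ contains the transformer connections, Problem 1 is undecidable for reciprocal 24-ports.*

*(b) If $\mathcal C$ contains the wirings, Problem 1 is undecidable for reciprocal devices with an unrestricted number of ports. This covers RC and RLC compensation.*

*For the class of all lumped passive networks, Problem 1 is equivalent to the halting problem.*

*Proof.* In each case the device of Theorem 3 is a positive instance exactly when the machine halts. For the last claim, fix $N$ and the order of the compensator. The existence of a passive stabilizing compensator is then a first order sentence over the reals, which Tarski's procedure decides. So the positive instances can be enumerated. ∎

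**Corollary 2.** *Among reciprocal 24-ports for which some array is stabilized by a lumped passive network, the least size of such an array is not bounded by any computable function of the device.*

*Proof.* Let $N_0$ be the value of such a function on the device of Theorem 3. By the proof of that theorem, the machine halts exactly when $\mathcal S$ has a $\delta$-solution of dimension at most $N_0$. Tarski's procedure decides this, a contradiction. ∎

Call a lumped circuit with external ports a *stable amplifier* if it is stable when these ports are terminated in unit resistors, and its scattering matrix has norm greater than one at some real frequency.

**Corollary 3.** *It is undecidable whether a stable amplifier can be built from a lumped passive network and copies of a given reciprocal 24-port.*

*Proof.* Consider the device of Theorem 3. An amplifier contains at least one copy, and its terminated passive part stabilizes the array. So the machine halts.

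Conversely, suppose the machine halts, and let $K$ be the orthogonal matrix from (i). Choose $\beta<1$ so close to $1$ that $\beta K$ still stabilizes, and put $\beta'=\sqrt{1-\beta^2}$. Introduce external waves $u_e,y_e$ by the lossless connection
$$u=K(\beta y+\beta'u_e),\qquad y_e=\beta'y-\beta u_e .$$
The circuit is stable for $u_e=0$, and $|y_e|^2-|u_e|^2=|y|^2-|u|^2$. Near an unstable pole of the device, $\|S(s)\|>1$. At such an $s$ any $u$ can be produced by a suitable $u_e$, so the external scattering matrix also has norm greater than one there. By the maximum principle the same holds somewhere on the imaginary axis. ∎

## VI. Multi-port array stabilization example

The effect behind Theorem 3 can be seen without Theorem A. Arrange nine $\pm1$ variables in a square [19]. Require product $1$ in every row and in the first two columns, and product $-1$ in the third column. Here $m=9$, $q=6$ and $n=24$. Thus $S_\varepsilon$ is a reciprocal 18-port with 48 states, and it has twelve unstable poles for small $\varepsilon$.

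With $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $Z=\operatorname{diag}(1,-1)$, a solution of dimension four is
$$\begin{array}{ccc} Z\otimes I& I\otimes Z& Z\otimes Z\\ I\otimes X& X\otimes I& X\otimes X\\ Z\otimes X& X\otimes Z& ZX\otimes XZ .\end{array}$$
All entries are symmetric signed permutation matrices. By Theorem 1, four copies are stabilized by wires alone, for every $\varepsilon>0$. For instance, $I\otimes Z$ joins ports $\mu'$ and $\mu''$ of each copy to each other, with crossed wires in copies 2 and 4. The entry $I\otimes X$ joins copy 1 with copy 2, and copy 3 with copy 4.

In any solution, let $a,b$ and $c,d$ be the first two entries of the first two rows. The last entry of the square equals both $acbd$ and $-abcd$, so $bc=-cb$. Since $ab$ commutes with $cd$, also $ad=-da$. The pair $a,d$ commutes with the pair $b,c$, so the dimension is divisible by four.

Fix $N_0$. By compactness there is a $\delta>0$ such that every $\delta$-solution of dimension at most $N_0$ has dimension divisible by four. Theorems 1 and 2 now show that, for sufficiently small $\varepsilon>0$, an array of size $N\le N_0$ can be passively stabilized exactly when $4$ divides $N$. In particular, no passive LTI network of any order stabilizes one, two or three of these devices.

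## VII. Conclusion

With unrestricted active compensators, port stabilization has an explicit algebraic solution [1]. We have shown that it has no algorithmic solution when the circuit must be assembled from passive elements and an unspecified number of copies of the device. This holds for reciprocal 24-ports, and it persists when active parts of a fixed limited speed are admitted. An algorithmic theory of stable synthesis from given devices must therefore restrict the devices or the size of the circuit.

The devices constructed here have high order and are not models of practical components. The results do not settle decidability for a prescribed number of copies, or for devices with fewer than 24 ports.

## References

[1] M. Bakshi, V. R. Sule and M. S. Baghini, "Stabilization theory for active multi-port networks," arXiv:1606.03194, 2016.

[2] M. Bakshi, V. R. Sule and M. S. Baghini, "Robust stabilization of multiport networks," arXiv:2010.13419, 2020.

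[3] C. A. Desoer and E. S. Kuh, "Bounds on natural frequencies of linear active networks," *Proc. Symp. Active Networks and Feedback Systems*, Brooklyn, 1960.

[4] L. I. Smilen and D. C. Youla, "Stability criteria for tunnel diodes," *Proc. IRE*, vol. 49, 1961.

[5] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization: phase change rate maximization," *IEEE Trans. Automat. Control*, vol. 69, 2024.

[6] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao and S. Z. Khong, "Robust instability radius for networked dynamical systems: upper and lower bounds," arXiv:2608.18561, 2026.

[7] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Math. Control Signals Systems*, vol. 6, 1993.

[8] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

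[9] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[10] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026.

[11] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[13] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: undecidability," arXiv:2501.00173, 2025.

[14] J. A. Ball, I. Gohberg and L. Rodman, *Interpolation of Rational Matrix Functions*. Birkhäuser, 1990.

[15] P. Wocjan and C. Elphick, "An inertial upper bound for the quantum independence number of a graph," preprint, 2018.

[16] L. Mančinska, D. E. Roberson and A. Varvitsiotis, "On deciding the existence of perfect entangled strategies for nonlocal games," *Chicago J. Theoret. Comput. Sci.*, 2016.

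[17] A. Natarajan and T. Zhang, "Quantum free games," arXiv:2302.04322, 2023.

[18] A. Natarajan and J. Wright, "NEEXP is contained in MIP\*," *Proc. IEEE FOCS*, 2019.

[19] N. D. Mermin, "Simple unified form for the major no-hidden-variables theorems," *Phys. Rev. Lett.*, vol. 65, 1990.

[20] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[21] S.-J. Kim, V. Paulsen and C. Schafhauser, "A synchronous game for binary constraint systems," *J. Math. Phys.*, vol. 59, 2018.

[22] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
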